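# Multiple Causes: An Invariance View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several causes that share an unobserved confounder can act as proxies for one another. Wang and Blei (2019b) use this fact to identify the intervention distribution of a subset of the causes. We prove their theorem from a single identity. Observing the null proxy and intervening on the causes produce populations that differ only in the distribution of the confounder. The theorem's integral equation and its identification formula are therefore one equation, read in different populations. The same identity proves that the deconfounder is correct, and it accommodates single-cause confounders and selection.

## 1 Introduction

An unobserved confounder makes seeing a cause different from setting it. The units that happen to receive a treatment are not a fair sample of all units, and the variable that sets them apart is missing from the data.

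Take a survey of farms. How does fertilizer change the yield? Soil quality affects both, and the survey does not record it. But the soil also shapes irrigation, tillage, and other recorded decisions. These other causes carry information about the missing variable.

Wang and Blei (2019b) turn this information into an identification theorem. They solve an integral equation in the observed distribution and then average the solution over some of the other causes. The average is the intervention distribution. Why should the solution of an observational equation answer an interventional question?

The farms suggest an answer. Among those that chose a given amount of fertilizer, form groups according to a recorded quantity with no effect of its own on the yield. Add one imaginary group, in which every farm is made to use that amount. As far as the yield and the proxy causes are concerned, the groups differ only in their mix of soils. The error of the integral equation in any group is thus the group's average of one fixed function of the soil. If the real groups are varied enough to force that function to vanish, the equation also holds in the imaginary group. There it is the identification formula.

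**Contributions.** We make this argument a complete proof of Theorem 1 of Wang and Blei (2019b), including its existence claim. We reuse the proof for their Theorem 2, on the deconfounder, and for graphs with selection. We also make explicit two analytic conditions missing from the printed theorem, and show by example that it is false without either one.

**Related work.** Identification by proxies is due to Kuroki and Pearl (2014) and Miao et al. (2018). The shortest proofs we know follow the latter; see Shpitser et al. (2023, Theorem 1) and Schott (2026, Proposition 4.2). They take four steps. They expand the outcome side of the equation over the confounder, expand the proxy side, cancel by completeness, and substitute into the back-door formula to integrate the confounder out again. With multiple causes there is a fifth step, which derives the independence those proofs need from the one Wang and Blei assume. Working with a residual, as Kallus et al. (2021) do, merges the two expansions but leaves the other steps.

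Our proof has two steps, one identity and completeness. It keeps the proxy and the outcome together, so the derived independence is unnecessary. It treats observation and intervention together, so there is no separate back-door calculation. This is the whole saving. The completeness step is that of Miao et al., and the series we use for existence is Picard's (Kress, 2014, Theorem 15.18). We verify the series directly, where Wang and Blei cite an existence theorem.

The closest idea comes from domain adaptation. Alabdulmohsin et al. (2023) study populations that differ only in the law of a latent variable, and Tsai et al. (2024) carry solutions of proxy equations between such populations. We observe that the intervened population is one of them. Treating observation and intervention as regimes of one model is also an established device (Dawid, 2002; Pearl, 2009).

## 2 Multiple causes with a shared confounder

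There are causes $A_1,\dots,A_m$, an outcome $Y$, and an unobserved confounder $U$. The graph has arrows $U\to A_i$, $A_i\to Y$ and $U\to Y$, any of which may be inactive. So

$$
P(u,a_{1:m},y)=P(u)\prod_{i=1}^m P(a_i\mid u)\;P(y\mid u,a_{1:m}). \tag{1}
$$

An intervention on some causes fixes their values and deletes their factors from (1).

Split the causes into nonempty sets $\mathcal C,\mathcal X,\mathcal N$, let $f$ be a function, and write

$$
A=A_{\mathcal C},\qquad X=A_{\mathcal X},\qquad N=f(A_{\mathcal N}).
$$

We intervene on $A$. The variable $X$ is the *proxy* and $N$ is the *null proxy*.

Statements hold for almost every $a$. We fix $a$ and $y$, and shorten $h(y,a,x)$ to $h(x)$. The symbol $P(y\mid\cdot)$ is the probability of a fixed outcome event, such as $\{Y=y\}$ or $\{Y\le y\}$. Appendix D covers outcome densities. Square-integrability is with respect to $P(\cdot\mid a)$.

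### 2.1 Causal identification

A conditional distribution $P(v\mid a,w)$ is *complete in $w$* if every square-integrable $g$ with $\mathbb E[g(V)\mid a,W]=0$ vanishes for almost all $v$. Here "almost all" refers to the marginal law of $V$, so completeness includes the usual overlap condition.

**Assumption 1** (Wang and Blei, 2019b). The split and the function $f$ satisfy:

1. $N\perp Y\mid U,A,X$.
2. $P(u\mid a,n)$ is complete in $n$.
3. $P(n\mid a,x)$ is complete in $x$.

The first condition makes $N$ null. The second says that the groups defined by $N$ have varied enough mixes of $U$. The third is used only for existence.

Existence also needs regularity. For a variable $W$, put

$$
p(w)=P(y\mid a,w),\qquad Kh(w)=\mathbb E[h(X)\mid a,w].
$$

Call $(P,W)$ *regular* if $p$ is square-integrable, $K$ has a singular value decomposition $Kh=\sum_j\lambda_j\langle h,\phi_j\rangle\psi_j$ with $\lambda_j>0$ and orthonormal systems $(\phi_j)$, $(\psi_j)$, and

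$$
\sum_j\lambda_j^{-2}\langle p,\psi_j\rangle^2<\infty. \tag{2}
$$

These are the conditions of Miao et al. (2018, Proposition 1), which Wang and Blei invoke. Both papers also list a Hilbert–Schmidt bound, whose only role is to supply the decomposition.

**Theorem 1** (Identification under shared confounding). *Assume (1) and Assumption 1. Let $h$ be any square-integrable solution of*

$$
P(y\mid a,n)=\int h(x)P(x\mid a,n)\,dx. \tag{3}
$$

*Then, whenever the integral below converges absolutely,*

$$
P(y\mid \mathrm{do}(a))=\int h(x)P(x)\,dx. \tag{4}
$$

*If $(P,N)$ is regular, then (3) has the square-integrable solution*

$$
h=\sum_j\lambda_j^{-1}\langle p,\psi_j\rangle\phi_j. \tag{5}
$$

*Proof sketch.* The errors in (3) and (4) are averages of the same function of $U$, and completeness makes that function zero. For (5), completeness removes the remainder $p-Kh$. Appendix A gives the full proof. ∎

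This is Theorem 1 of Wang and Blei (2019b), with two points made precise. First, they say "any solution," but their proof needs a square-integrable function when it applies completeness. We apply completeness to the same function, so our argument covers every solution that theirs does. Second, their restatement of (2) omits the weights $\lambda_j^{-2}$ found in Miao et al. Appendix E shows that the theorem fails if either omission is taken literally.

### 2.2 Estimation with the deconfounder

The deconfounder (Wang and Blei, 2019a) fits a factor model $\hat P(\hat z)\prod_i\hat P(a_i\mid\hat z)$ and an outcome model $\hat P(y\mid \hat z,a_{1:m})$. Together they reproduce the observed distribution $P(y,a_{1:m})$. It reports

$$
\hat P(y\mid\mathrm{do}(a))=\int\hat P(y\mid\hat z,a_{1:m})\,\hat P(\hat z,a_{\mathcal X},a_{\mathcal N})\,d\hat z\,da_{\mathcal X}\,da_{\mathcal N}. \tag{6}
$$

**Assumption 2** (Wang and Blei, 2019b). Under $\hat P$:

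1. $N\perp Y\mid \hat Z,A,X$.
2. $\hat P(\hat z\mid a,x)$ is complete in $x$.

**Theorem 2** (Correctness of the deconfounder). *Assume (1) and Assumptions 1 and 2. Suppose that $(\hat P,\hat Z)$ is regular and that its series (5) is integrable under $P(x)$. Then*

$$
\hat P(y\mid\mathrm{do}(a))=P(y\mid\mathrm{do}(a)).
$$

*Proof sketch.* The fitted model has the form (1), so the same identity applies to it. The series (5) makes its error function zero. Appendix B gives the full proof. ∎

The two analytic hypotheses spell out the "weak regularity conditions" of the original theorem. Its proof also solves an equation in $\hat Z$ and integrates the solution against $P(x)$.

## 3 Multiple causes with other confounders and selection

Now let the causes and the outcome have several independent root variables as parents. Collect in $U$ the roots that affect two or more causes. Collect in $T$ those that affect one cause and the outcome; these are observed. Every other root has one child and counts as that child's noise.

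A selection indicator $S$ has no children, and its parents lie in $(U,T)$. The data give $P(a_{1:m},t)$ and $P(y,a_{1:m},t\mid S=1)$.

**Theorem 3** (Identification under selection). *Suppose that $N\perp Y\mid U,A,X,T,S=1$. For $P$-almost all $t$, suppose that $P(u\mid a,n,t,S=1)$ is complete in $n$, and that $h(\cdot,t)$ is a square-integrable solution of*

$$
P(y\mid a,n,t,S=1)=\int h(x,t)P(x\mid a,n,t,S=1)\,dx,
$$

*with square-integrability now taken under $P(\cdot\mid a,t,S=1)$. If $h$ is integrable under $P(x,t)$, then*

$$
P(y\mid\mathrm{do}(a))=\int h(x,t)P(x,t)\,dx\,dt.
$$

*Proof sketch.* For fixed $t$, selection is one more way to change the distribution of $U$. Appendix C gives the full proof. ∎

Wang and Blei (2019b, Theorem 5) condition only on the single-cause confounders of $A$. When there are no others, $X\perp T$ and our formula is theirs. Otherwise their formula can fail (Appendix E).

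## 4 Discussion

Under shared confounding, the integral equation is a linear constraint on the distribution of the confounder. Completeness extends the constraint from the observed groups to the whole population, where it identifies the intervention distribution. Fitted factor models and selected samples have the same structure, so they need no new calculation. The argument does not make Assumption 1 easier to check, and that remains the difficulty in applications.

## A Proof of Theorem 1

A *regime* $e$ is either an observation $(A=a,N=n)$ or the intervention $\mathrm{do}(a)$. In every regime,

$$
P(x,y\mid u,e)=P(x\mid u)\,P(y\mid u,a,x). \tag{7}
$$

For an observation this is the chain rule. The first factor uses the independence of the causes given $U$, and the second uses Assumption 1.1. The intervention only deletes $P(a\mid u)$ from (1). It therefore preserves $P(u,x)$ and the conditional $P(x,y\mid u,a)$, which is the right side of (7).

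Averaging (7) over $P(u\mid e)$ gives the identity

$$
P(y\mid e)-\int h(x)P(x\mid e)\,dx=\int g(u)P(u\mid e)\,du, \tag{8}
$$

where

$$
g(u)=P(y\mid u,a)-\mathbb E[h(X)\mid u,a]
$$

does not depend on the regime.

*Identification.* By (3), the left side of (8) is zero at almost every observation. By Jensen's inequality, $g$ is square-integrable. So Assumption 1.2 gives $g=0$. Now (8) at $e=\mathrm{do}(a)$ is (4).

*Existence.* By (2), the series (5) converges in $L^2$, and $Kh=\sum_j\langle p,\psi_j\rangle\psi_j$. The remainder $q=p-Kh$ is orthogonal to every $\psi_j$. Hence, for every square-integrable $k$,

$$
\mathbb E[q(N)k(X)\mid a]=\langle q,Kk\rangle=0.
$$

That is, $\mathbb E[q(N)\mid a,X]=0$. Assumption 1.3 gives $q=0$, which is (3). ∎

## B Proof of Theorem 2

The fitted model has the form (1), with $\hat Z$ as its confounder, and (6) is its intervention distribution. By Assumption 2.1 it satisfies (8).

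Run the existence argument under $\hat P$, with $\hat Z$ in place of $N$ and Assumption 2.2 in place of Assumption 1.3. It gives an $h$ for which the fitted model's $g$ is zero. So the left side of the fitted identity (8) vanishes in every regime.

The two models agree on observed variables. At the observations, the identity therefore says that $h$ solves (3). At the intervention, it says that $\hat P(y\mid\mathrm{do}(a))=\int h(x)P(x)\,dx$. By Theorem 1, this equals $P(y\mid\mathrm{do}(a))$. ∎

## C Proof of Theorem 3

Fix $t$, and use the regimes $(a,n,t,S=1)$ and $(\mathrm{do}(a),t)$. Given $(U,T)$, the causes are independent, and $S$ is independent of the causes and the outcome. So (7) holds in these regimes with right side $P(x\mid u,t)P(y\mid u,t,a,x)$, and (8) follows.

As in Appendix A, completeness gives $g=0$. The intervention regime then gives

$$
P(y\mid\mathrm{do}(a),t)=\int h(x,t)P(x\mid t)\,dx.
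$$

Average over $P(t)$, which the intervention preserves. ∎

## D Outcome densities

Let $P(y\mid\cdot)$ be a density with respect to a $\sigma$-finite measure. Identity (8) and the existence argument are unchanged. So is the identification argument, if $P(y\mid u,a)$ is square-integrable in $u$.

That condition can be dropped. Let $h_y(x)$ be jointly measurable, and suppose that for almost every $y$ it solves (3) with

$$
\|h_y\|:=\|h_y\|_{L^2(P(x\mid a))}+\|h_y\|_{L^1(P(x))}<\infty.
$$

Take any set $B$ with $\int_B\|h_y\|\,dy<\infty$. By Minkowski's inequality and Fubini's theorem, $\int_B h_y\,dy$ meets the hypotheses of Theorem 1 for the event $\{Y\in B\}$. So the two sides of (4) have the same integral over $B$, and over every measurable subset of $B$. Countably many such sets cover almost all $y$. Hence (4) holds for almost all $y$.

The series (5) has a jointly measurable version. Truncate it at the first index where the tail of (2) is below $4^{-k}$. This index is measurable in $y$, and for each $y$ the truncations converge almost surely as $k\to\infty$. Thus Theorem 2 also holds for densities.

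## E Examples for the conditions

**Square-integrability cannot be omitted.** Let $A$ be a fair coin. Given $A=1$, draw $N=n$ with probability $\frac23\,3^{-n}$ for $n\ge0$. Then set $U=N$ with probability $\frac23$, and $U=N+1$ otherwise. Given $A=0$, draw $(U,N)$ in this way with probability $\frac12$, and otherwise set $(U,N)=(0,0)$. Let $X=U$ and $Y=1$.

Since $U=0$ forces $N=0$, the law of $N$ given $U$ does not depend on $A$. So (1) holds, and Assumption 1.1 is trivial.

If $\mathbb E[g(U)\mid a,N]=0$, then $g(n+1)=-2g(n)$ for $n\ge1$. As $P(u\mid a)$ is proportional to $3^{-u}$ for $u\ge1$, a square-integrable $g$ vanishes there. The equation at $n=0$ then gives $g(0)=0$. This is Assumption 1.2. Assumption 1.3 follows by induction, because the support of $N$ given $X=x$ is $\{0\}$ for $x=0$ and $\{x-1,x\}$ otherwise.

At $a=y=1$, the function $h(x)=1+(-2)^x$ is integrable and solves (3). Yet $\mathbb E[h(X)]=\frac12\cdot1+\frac12\cdot\frac32=\frac54$, while the intervention probability is $1$.

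**The weights in (2) cannot be omitted.** Let $U,\epsilon_1,\epsilon_2$ be independent standard normals, and let $A$ be an independent coin. Set

$$
X=U+\epsilon_1,\qquad N=U+\epsilon_2,\qquad Y=\mathbf 1\{U>0\}.
$$

By uniqueness of the Laplace transform, a normal location family is complete among all functions whose expectations exist. So Assumption 1 holds. The Hilbert–Schmidt integral $\iint P(x\mid n)P(n\mid x)\,dx\,dn$ equals $4/3$, and $p$ is bounded. The unweighted sum in (2) is finite by Bessel's inequality.

Suppose that $h$ solves (3) at $y=1$, with absolutely convergent integrals. The variance of $X$ given $N$ is $3/2>1$, so dominated convergence makes $u\mapsto\mathbb E[h(u+\epsilon_1)]$ continuous. By (8) and completeness, this function equals $\mathbf 1\{u>0\}$ almost everywhere. That is impossible, so (3) has no solution.

**Confounders of the other causes matter under selection.** Let $U$ and $N$ be constant, and let $A$ and $T$ be independent fair coins. Set $X=Y=T$ and $P(S=1\mid T)=(1+T)/2$. The null proxy and completeness conditions are trivial. If $t$ is left out of the equation in Theorem 3, then $h\equiv\frac23$ solves it at $y=1$. The intervention probability is $\frac12$.
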